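# A short proof of strong convergence of the viscosity method for the multiple-set split equality common fixed-point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Fang proved that a parallel viscosity algorithm converges strongly to a solution of the multiple-set split equality common fixed-point problem in Hilbert spaces. Their theorem concerns consistent problems with finitely many demicontractive mappings satisfying the demiclosedness principle, under standard conditions on the parameters. We give a short, self-contained proof of it, valid for all contraction constants below 1. The proof follows one quantity: the squared distance to the limit minus a multiple of the residual. It needs no preliminary bound on the iterates, no asymptotic regularity step, and no auxiliary lemma on real sequences.

**Keywords:** Split equality problem, demicontractive mapping, viscosity approximation, strong convergence.

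**2020 MSC:** 47H09, 47H10, 47J25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. The split feasibility problem of Censor and Elfving [5] asks for a point of one closed convex set whose image under a linear operator lies in another. Moudafi and Al-Shemas [10] studied a version with two unknowns. Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and mappings $U:H_1\to H_1$, $T:H_2\to H_2$ with fixed point sets $F(U)$, $F(T)$, their split equality fixed point problem (SEFP) reads

$$\text{find } x\in F(U),\ y\in F(T)\ \text{ with }\ Ax=By. \tag{1.1}$$

Zhao and Wang [18] applied Moudafi's viscosity method [9] to (1.1) for quasi-nonexpansive mappings. In [17] they considered finite families, that is, the multiple-set split equality common fixed-point problem (MSECFP)

$$\text{find } x\in \bigcap_{i=1}^pF(U_i),\ y\in \bigcap_{j=1}^qF(T_j)\ \text{ with }\ Ax=By. \tag{1.2}$$

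In 2017, Wang and Fang [14, Theorem 3.3] proved strong convergence of a parallel viscosity algorithm for (1.2) with demicontractive mappings and contraction constants below $1/\sqrt2$.

There are three established ways to prove theorems of this kind.

- The first uses a lemma on real sequences with a hypothesis on subsequences, due to Saejung and Yotkaew [11] or to He and Yang [6]. This is the route of [14]. A related lemma was recently used in $\mathbb R^n$ by Barros, Behling, Guigues and Santos [2].
- The second distinguishes whether or not the distance to the limit is eventually monotone, and combines the lemmas of Maingé [7] and Xu [15]. The theorem of Aoyama and Kohsaka [1] on sequences of quasi-nonexpansive mappings belongs to this line. It is the general result closest to our Lemma 3.2.
- The third, and the most economical one known to us, uses only Xu's lemma; see Wang and Xu [13]. One absorbs the residual, divided by the viscosity parameter, into the error term. One then shows that the upper limit of this term is finite and examines a subsequence attaining it.

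All three first prove that the iterates are bounded. They also have to show that a displacement, such as the difference of consecutive iterates, vanishes along a subsequence. The reason is that the residual and the inner product in their basic inequality are evaluated at different points.

In this paper we prove the theorem of [14] without these two steps and without any of the lemmas just mentioned. Subtracting a multiple of the residual from the squared distance places the residual and the inner product at the same iterate. Whenever the resulting quantity fails to contract, a single inequality shows that the new iterate lies in a fixed ball and has a small residual. One weak limit then finishes the proof.

The idea of examining only the steps without progress comes from Maingé [7]. Bounding a squared distance by an inner product and passing to a weak limit is the classical argument for implicit schemes; see Browder [3] and Xu [16]. Our contribution is the way these ideas are combined in (3.3)–(3.5), which we have not found in the literature.

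## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Apart from elementary computations, we use three textbook facts about a real Hilbert space $H$ (see [12]):

- Every contraction of $H$ has exactly one fixed point.
- Every bounded sequence has a weakly convergent subsequence.
- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and for $z^*\in C$ and $h\in H$,

$$z^*=P_Ch\iff\langle h-z^*,z-z^*\rangle\leqslant0\quad\forall z\in C. \tag{2.1}$$

**Definition 2.1.** Let $U:H\to H$ and $\tau<1$.

(i) $U$ is *$\tau$-demicontractive* if $F(U)\ne\emptyset$ and
$$\|Uu-x\|^2\leqslant\|u-x\|^2+\tau\|u-Uu\|^2\qquad\forall u\in H,\ x\in F(U).$$

(ii) $I-U$ is *demiclosed at the origin* if $u_k\rightharpoonup x$ and $u_k-Uu_k\to0$ imply $x\in F(U)$.

Property (i) persists when $\tau$ is increased. The next lemma is known (see [4, 8]), and we include its proof for completeness.

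**Lemma 2.2.** *Let $U_1,\dots,U_p:H\to H$ be $\tau$-demicontractive. Then each $F(U_i)$ is closed and convex. If $x\in\bigcap_iF(U_i)$, $u\in H$, and $\alpha^0,\dots,\alpha^p\geqslant0$ have sum $1$, then*

$$\Big\|\alpha^0u+\sum_{i=1}^p\alpha^iU_iu-x\Big\|^2\leqslant\|u-x\|^2-(\alpha^0-\tau)\sum_{i=1}^p\alpha^i\|u-U_iu\|^2. \tag{2.2}$$

*Proof.* Put $h_i=u-U_iu$. Expanding the square in Definition 2.1(i) gives, for $x\in F(U_i)$,

$$2\langle h_i,u-x\rangle\geqslant(1-\tau)\|h_i\|^2. \tag{2.3}$$

Conversely, if $x$ satisfies (2.3) for every $u$, the choice $u=x$ gives $x\in F(U_i)$. For each $u$, (2.3) is a closed convex condition on $x$, so $F(U_i)$ is closed and convex.

The left side of (2.2) equals
$$\|u-x\|^2-2\sum_{i=1}^p\alpha^i\langle h_i,u-x\rangle+\Big\|\sum_{i=1}^p\alpha^ih_i\Big\|^2.$$
By the Cauchy–Schwarz inequality, the last term is at most $(1-\alpha^0)\sum_{i=1}^p\alpha^i\|h_i\|^2$. Now (2.3) gives (2.2). □

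## 3. Main results

We first recall the algorithm of [14].

**Algorithm 3.1.** Let $f_1:H_1\to H_1$ and $f_2:H_2\to H_2$ be contractions with constants $\rho_1,\rho_2\in[0,1)$. Let $t_k,\alpha_k^i,\beta_k^j\in[0,1]$, with $\sum_{i=0}^p\alpha_k^i=\sum_{j=0}^q\beta_k^j=1$. Starting from any $x_0\in H_1$ and $y_0\in H_2$, set

$$\begin{cases}
u_k=x_k-\gamma_kA^*(Ax_k-By_k),\\
x_{k+1}=t_kf_1(x_k)+(1-t_k)\big(\alpha_k^0u_k+\sum_{i=1}^p\alpha_k^iU_iu_k\big),\\
v_k=y_k+\gamma_kB^*(Ax_k-By_k),\\
y_{k+1}=t_kf_2(y_k)+(1-t_k)\big(\beta_k^0v_k+\sum_{j=1}^q\beta_k^jT_jv_k\big).
\end{cases} \tag{3.1}$$

The following lemma contains the whole convergence argument.

**Lemma 3.2.** *Let $f$ be a contraction of a real Hilbert space $H$ with constant $\rho\in[0,1)$. Let $\Gamma\subset H$, and let $z^*\in\Gamma$ satisfy*

$$\langle f(z^*)-z^*,z-z^*\rangle\leqslant0\qquad\forall z\in\Gamma. \tag{3.2}$$

*Let $z_k,w_k\in H$ satisfy $z_{k+1}=t_kf(z_k)+(1-t_k)w_k$, where $t_k\in[0,1]$, $t_k\to0$ and $\sum_kt_k=\infty$. Suppose that there are numbers $r_k\geqslant0$ such that*

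(a) *$\|w_k-z^*\|^2\leqslant\|z_k-z^*\|^2-2r_k$ for all large $k$;*

(b) *if $z_{k_l}\rightharpoonup z$ and $r_{k_l}\to0$ along a subsequence, then $z\in\Gamma$.*

*Then $z_k\to z^*$.*

*Proof.* Discarding finitely many terms, we may assume that (a) holds and $t_k\leqslant\frac12$ for all $k$. Put

$$b=f(z^*)-z^*,\qquad \sigma=\frac{1-\rho^2}{2},\qquad e_k=z_k-z^*,\qquad E_k=\|e_k\|^2-r_k.$$

Condition (a) says that $\|w_k-z^*\|^2\leqslant E_k-r_k$. In particular $r_k\leqslant E_k$, so $\|e_k\|^2=E_k+r_k\leqslant2E_k$. It therefore suffices to prove that $E_k\to0$.

We have $e_{k+1}-t_kb=t_k(f(z_k)-f(z^*))+(1-t_k)(w_k-z^*)$. By the convexity of $\|\cdot\|^2$, and since $t_k\rho^2\leqslant1-t_k$,

$$\|e_{k+1}-t_kb\|^2\leqslant t_k\rho^2(E_k+r_k)+(1-t_k)(E_k-r_k)\leqslant(1-2\sigma t_k)E_k.$$

Expanding the left side and using $1-2\sigma t_k\leqslant(1-\sigma t_k)^2$, we get

$$E_{k+1}+r_{k+1}\leqslant(1-\sigma t_k)^2E_k+2t_k\langle b,e_{k+1}\rangle. \tag{3.3}$$

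Fix $\delta>0$. We claim that there is an $N$ such that

$$E_{k+1}\leqslant\max\{\delta,\ (1-\sigma t_k)E_k\}\qquad\forall k\geqslant N. \tag{3.4}$$

Suppose instead that this inequality fails for all $k$ in an infinite set $J$. For $k\in J$, inserting $(1-\sigma t_k)E_k<E_{k+1}$ into (3.3) gives

$$\sigma t_kE_{k+1}+r_{k+1}<2t_k\langle b,e_{k+1}\rangle. \tag{3.5}$$

Both terms on the left are nonnegative, so $t_k>0$. Since $E_{k+1}\geqslant\frac12\|e_{k+1}\|^2$ and $E_{k+1}>\delta$, inequality (3.5) yields in turn

$$\|e_{k+1}\|\leqslant\frac{4\|b\|}{\sigma},\qquad r_{k+1}\leqslant\frac{8\|b\|^2}{\sigma}\,t_k,\qquad \sigma\delta<2\langle b,e_{k+1}\rangle\qquad(k\in J).$$

By the first inequality, a subsequence of $\{z_{k+1}\}_{k\in J}$ has a weak limit $z$. By the second and (b), $z\in\Gamma$. By the third, $0<\sigma\delta\leqslant2\langle b,z-z^*\rangle$. This contradicts (3.2) and proves (3.4).

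By induction, (3.4) gives
$$E_n\leqslant\max\Big\{\delta,\ E_N\prod_{k=N}^{n-1}(1-\sigma t_k)\Big\}\qquad\forall n>N.$$
The product is at most $\exp(-\sigma\sum_{k=N}^{n-1}t_k)$, which tends to $0$. Thus $E_n\leqslant\delta$ for all large $n$. As $\delta$ was arbitrary, $E_n\to0$. □

We can now prove [14, Theorem 3.3]. The statement below has the same conclusion and the same hypotheses, except that $\rho_1,\rho_2<1/\sqrt2$ is not assumed.

**Theorem 3.3.** *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Let $U_i:H_1\to H_1$ be $\tau_i$-demicontractive $(1\leqslant i\leqslant p)$, and let $T_j:H_2\to H_2$ be $\theta_j$-demicontractive $(1\leqslant j\leqslant q)$. Suppose that all $I-U_i$ and $I-T_j$ are demiclosed at the origin and that the solution set $\Gamma$ of (1.2) is nonempty. Put $\tau=\max_i\tau_i$ and $\mu=\max_j\theta_j$, and let $\lambda_A,\lambda_B$ be the spectral radii of $A^*A$, $B^*B$. Assume that*

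(i) *$t_k\to0$ and $\sum_kt_k=\infty$;*

(ii) *$\liminf_k\alpha_k^0>\tau$ and $\liminf_k\beta_k^0>\mu$;*

(iii) *$\liminf_k\alpha_k^i>0$ for $1\leqslant i\leqslant p$, and $\liminf_k\beta_k^j>0$ for $1\leqslant j\leqslant q$;*

(iv) *$\gamma_k\in\big(\varepsilon,\frac{2}{\lambda_A+\lambda_B}-\varepsilon\big)$ for some $\varepsilon>0$ and all $k$.*

*Then the variational inequality*

$$\big\langle\big((I-f_1)x^*,(I-f_2)y^*\big),\,(x,y)-(x^*,y^*)\big\rangle\geqslant0\qquad\forall(x,y)\in\Gamma \tag{3.6}$$

*in the product Hilbert space $H_1\times H_2$ has a unique solution $(x^*,y^*)\in\Gamma$, and the sequence $\{(x_k,y_k)\}$ of Algorithm 3.1 converges strongly to it.*

*Proof.* On $H=H_1\times H_2$ define $f(x,y)=(f_1(x),f_2(y))$ and $G(x,y)=Ax-By$. Then $f$ is a contraction with constant $\rho=\max\{\rho_1,\rho_2\}$. Moreover $G^*h=(A^*h,-B^*h)$, so $\|G^*h\|^2\leqslant L\|h\|^2$ with $L=\|A\|^2+\|B\|^2=\lambda_A+\lambda_B$. Condition (iv) presupposes $L>0$. (If $L=0$, all terms containing $G$ below vanish, and (iv) is not needed.) With

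$$z_k=(x_k,y_k),\qquad w_k=\Big(\alpha_k^0u_k+\sum_{i=1}^p\alpha_k^iU_iu_k,\ \ \beta_k^0v_k+\sum_{j=1}^q\beta_k^jT_jv_k\Big),$$

the scheme (3.1) becomes

$$(u_k,v_k)=z_k-\gamma_kG^*Gz_k,\qquad z_{k+1}=t_kf(z_k)+(1-t_k)w_k.$$

We check the hypotheses of Lemma 3.2.

**Step 1.** *The point $z^*$.* By Lemma 2.2, the nonempty set $\Gamma=\big(\bigcap_iF(U_i)\times\bigcap_jF(T_j)\big)\cap\ker G$ is closed and convex. Inequality (3.6) is the same as (3.2). By (2.1), its solutions are the fixed points of the contraction $P_\Gamma f$. So it has exactly one solution $z^*=(x^*,y^*)$.

**Step 2.** *Condition (a).* Since $Gz^*=0$,

$$\begin{aligned}\|(u_k,v_k)-z^*\|^2&=\|z_k-z^*\|^2-2\gamma_k\|Gz_k\|^2+\gamma_k^2\|G^*Gz_k\|^2\\&\leqslant\|z_k-z^*\|^2-\gamma_k(2-L\gamma_k)\|Gz_k\|^2.\end{aligned} \tag{3.7}$$

By (ii)–(iv), there is $c>0$ such that, for all large $k$, each of the numbers
$$\gamma_k(2-L\gamma_k),\qquad(\alpha_k^0-\tau)\alpha_k^i\quad(1\leqslant i\leqslant p),\qquad(\beta_k^0-\mu)\beta_k^j\quad(1\leqslant j\leqslant q)$$
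is at least $2c$. Define

$$r_k=c\Big(\|Gz_k\|^2+\sum_{i=1}^p\|u_k-U_iu_k\|^2+\sum_{j=1}^q\|v_k-T_jv_k\|^2\Big).$$

Apply (2.2) to the two components of $w_k$, add the results, and use (3.7). This gives $\|w_k-z^*\|^2\leqslant\|z_k-z^*\|^2-2r_k$ for all large $k$.

**Step 3.** *Condition (b).* Let $z_{k_l}\rightharpoonup z=(x,y)$ and $r_{k_l}\to0$. Then $Gz_{k_l}\to0$, so
$$\|Gz\|^2=\lim_l\langle z_{k_l},G^*Gz\rangle=\lim_l\langle Gz_{k_l},Gz\rangle=0.$$
Since $\{\gamma_k\}$ is bounded, $(u_{k_l},v_{k_l})=z_{k_l}-\gamma_{k_l}G^*Gz_{k_l}\rightharpoonup(x,y)$. Also $u_{k_l}-U_iu_{k_l}\to0$ and $v_{k_l}-T_jv_{k_l}\to0$. Demiclosedness gives $x\in F(U_i)$ and $y\in F(T_j)$ for all $i,j$. Hence $z\in\Gamma$.

By (i) and Lemma 3.2, $z_k\to z^*$. □

The case $p=q=1$ gives the following result. It contains [14, Corollary 3.5] and, for $\tau=\mu=0$, the quasi-nonexpansive case [14, Corollary 3.6].

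**Corollary 3.4.** *Let $U$ be $\tau$-demicontractive and $T$ be $\mu$-demicontractive, with $I-U$ and $I-T$ demiclosed at the origin, and suppose that the SEFP (1.1) has a solution. In Algorithm 3.1 take $p=q=1$, $U_1=U$ and $T_1=T$. Assume (i) and (iv) of Theorem 3.3, together with*
$$\tau<\liminf_k\alpha_k^0\leqslant\limsup_k\alpha_k^0<1,\qquad\mu<\liminf_k\beta_k^0\leqslant\limsup_k\beta_k^0<1.$$
*Then $\{(x_k,y_k)\}$ converges strongly to the unique solution of (1.1) that satisfies (3.6).*

**Remark 3.5.** Steps 1–3 are routine, and each of the three earlier methods needs them in some form. The simplification lies in the rest of the argument.

(a) There is no boundedness step. A bound is needed only at the indices in $J$, where (3.5) supplies it. In [14], the boundedness step is the source of the restriction $\rho<1/\sqrt2$. We do not claim that allowing all $\rho<1$ is new in itself, since general viscosity theorems such as [1] already do so.

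(b) Neither $\|w_k-z_k\|$ nor $\|z_{k+1}-z_k\|$ is estimated. Working with $E_k$ instead of $\|e_k\|^2$ carries half of the decrease in condition (a) over to the neighbouring step. As a result, the distance, the residual and the inner product in (3.5) all refer to $z_{k+1}$.

(c) The lemmas of [6, 7, 11, 15] are not used. There is no division into monotone and non-monotone cases, and no upper limit has to be shown finite or attained. The only remaining argument about real sequences is the induction after (3.4).

The next example shows that the estimate omitted in Remark 3.5(b) is not concealed in the hypotheses of Lemma 3.2. The lemma applies even to mappings for which a small decrease in distance does not force a small displacement.

**Example 3.6.** On $\ell_2$, let $(Sx)(n)=-(1-\frac1n)x(n)$ for $n\geqslant1$. Take $\Gamma=F(S)=\{0\}$, $w_k=Sz_k$ and $2r_k=\|z_k\|^2-\|Sz_k\|^2$. Then (a) holds with equality. Since $2r_k\geqslant z_k(n)^2/n$ for every $n$, (b) holds too. Hence $z_k\to0$ for all $f$ and $\{t_k\}$ as in Lemma 3.2. However, the standard basis vectors $\xi_n$ satisfy $\|\xi_n\|-\|S\xi_n\|\to0$ and $\|\xi_n-S\xi_n\|\to2$.

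## 4. Numerical example

We illustrate Theorem 3.3 with a contraction constant above $1/\sqrt2$, in a case where the iterates can be computed exactly.

**Example 4.1.** Let $H_1=H_2=\mathbb R^2$, $H_3=\mathbb R$ and $p=q=1$. Put
$$A(s,s')=B(s,s')=s,\qquad U_1(s,s')=(s,-2s'),\qquad T_1(s,s')=(s,-3s').$$
The mappings $U_1$ and $T_1$ are continuous and demicontractive, with $\tau=\frac13$ and $\mu=\frac12$. The solution set is $\Gamma=\{((s,0),(s,0)):s\in\mathbb R\}$. Choose
$$f_1(x)=f_2(x)=\tfrac34x+(\tfrac14,0),\qquad\alpha_k^0=\tfrac23,\qquad\beta_k^0=\tfrac34,\qquad\gamma_k=\tfrac12,\qquad t_k=\tfrac4{k+5}.$$
The hypotheses of Theorem 3.3 hold, with $\rho_1=\rho_2=\frac34$. For $x_0=(1,1)$ and $y_0=(-1,1)$, induction in (3.1) gives
$$x_k=\Big(\frac{k}{k+4}+d_k,\ d_k\Big),\qquad y_k=\Big(\frac{k}{k+4}-d_k,\ d_k\Big),\qquad d_k=\frac{24\cdot3^k}{(k+4)!}.$$
Both sequences tend to $(1,0)$. The limit pair belongs to $\Gamma$ and is fixed by $f$, so it is the solution of (3.6).

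## 5. Conclusion

We have proved the strong convergence theorem of Wang and Fang under its original hypotheses, omitting only the bound $1/\sqrt2$ on the contraction constants. Beyond the standard estimates for one step of the algorithm, the proof consists of inequality (3.3), one weak limit and one induction. Lemma 3.2 does not depend on the form of $w_k$, so it also applies to any other viscosity scheme that satisfies its hypotheses.
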